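# When Can the E-MS Algorithm Ignore a Non-ignorable Missing Data Mechanism?

Claude

*Autonomous unpublished manuscript*

The E-MS algorithm of Jiang, Nguyen and Rao (2015) can be run without a model for the missing data mechanism. We ask when it then finds the true regression model, if the probability $h(y)$ of observing a response depends on that response. We treat normal, Poisson and binomial regression with a BIC-type penalty and a fixed number of fully observed covariates. The covariates are sub-Gaussian in the normal case; for counts, they are bounded and $h>0$.

For each fixed $h$ there is a dichotomy. The E-MS is consistent for almost all coefficients if $\log h$ is affine in the sufficient statistics of the response, or if the inactive covariates have a linear regression on the active ones. In every other case, for almost all coefficients, it selects a spurious variable with probability tending to one, from any starting point.

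Backcross designs satisfy the linearity condition, but missing markers can remove this protection. Assume normal errors, a known genetic map, a null marker linked to a QTL, and an $h$ that is neither constant nor a normal curve. Then, for almost all intercepts and almost all sufficiently weak effects, every sufficiently small positive rate of missing markers produces a spurious QTL.

Key Words. backcross experiments, consistency, E-MS algorithm, linearity condition, missing data mechanism, model selection

## 1 Introduction

Jiang, Nguyen and Rao (2015; hereafter JNR) proposed the E-MS algorithm, which updates the model together with its parameters in the E-M iteration. Friedman (1997) used a similar iteration for belief networks. In their Section 6, JNR consider an analyst who prefers not to model the missing data mechanism (MDM). They argue that ignoring a non-ignorable MDM may cost efficiency but not validity. In their simulations, the E-MS often does well when a logistic function of the response decides whether it is observed. Their consistency theorem, however, rests on conditions that are not verified for such mechanisms.

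If the goal is estimation, there is little room beyond the missing at random (MAR) condition of Rubin (1976). Morikawa, Kano and Sugasawa (2026) study a weaker condition, but it reduces to MAR when there is only one incomplete pattern. Lin and Liu (2026) give sufficient conditions for complete-case regression to estimate a treatment effect. Model selection asks for less, because it needs only the positions of the zero coefficients.

Several sufficient conditions for preserving those positions are known. Prentice and Pyke (1979) showed that sampling on a binary response changes only the intercept of a logistic regression. Goldberger (1981) showed that, with normal covariates, selection on the response multiplies the least squares slopes by a common factor. Chung and Goldberger (1984) and Li and Duan (1989) obtained such proportionality from linear conditional expectations of the covariates. Cook (2004) and Li, Cook and Nachtsheim (2005) used linear regressions among the covariates for model-free variable selection.

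These conditions cover whole classes of links or selection rules at once. They do not say whether a given mechanism, such as the logistic one, does any harm when they fail. An example shows what can happen.

Example 1. Let $X_1$ be uniform on $\{-1,0,1\}$, let $X_2=X_1^2$, and let $Y=X_1+\epsilon$ with $\epsilon\sim N(0,1)$. Suppose that $Y$ is observed only when it is positive. The mean responses among the respondents at $X_1=-1,0,1$ are $0.525$, $0.798$ and $1.288$. Hence the coefficient of $X_2$ converges to $0.108$, and the BIC eventually includes this spurious variable.

There are two ways to remove the effect. One is to change the mechanism to $h(y)=e^{-y^2}$, under which the respondents' mean is linear. The other is to keep the mechanism and use the markers of a backcross as covariates. The respondents' mean is then nonlinear in general, yet every null marker has limiting coefficient zero.

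## 2 Outline of the main results

Our main result, Theorem 2, says that Example 1 displays the only two possibilities. Either the mechanism is an exponential tilt within the response family, or the design is linear over the true model, or the E-MS overfits for almost all coefficients. Sufficiency of the two conditions is essentially contained in the work cited above. The new part is necessity, for each individual mechanism and each individual design. In the normal case, its proof turns on the complex zeros of the Gaussian convolution of $h$.

Corollary 1 allows the mechanism to depend on the covariates as well. It identifies the mechanisms that can be ignored for model selection in every design: they are the products of a MAR mechanism and a tilt.

Theorem 3 concerns JNR's main application, the backcross with missing markers. Here the E-step changes the answer. Markers that are missing completely at random can combine with an otherwise harmless response mechanism to produce spurious quantitative trait loci (QTL). This result is restricted to weak effects and small missing rates.

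Section 3 gives the setting and a routine reduction to a population problem. Sections 4 and 5 state the results, and the proofs are in the Appendix.

## 3 The E-MS algorithm with the MDM ignored

Let $(X_i,Y_i,D_i)$, $1\le i\le n$, be independent copies of $(X,Y,D)$, where $X\in\mathbb R^p$ and $p$ is fixed. Write $\tilde X=(1,X')'$ and $T=\beta_0+\beta'X$. Given $X$, the response has mean $\psi(T)$ and one of the following distributions.

(N) It is normal, with $\psi(t)=t$ and unknown variance $\sigma^2$.

(C) It is a count with $\mathrm P(Y=y|X)=q_ye^{yT}/F(e^T)$. Here $F(z)=\sum_yq_yz^y$ is $e^z$ (Poisson) or $(1+z)^N$ (binomial). In this case we put $\sigma^2=1$.

The response is observed when $D=1$, and $\mathrm P(D=1|X,Y)=h(Y)$. Until Section 5, $X$ is always observed. We call the distribution of $X$ the *design*.

A candidate model is a subset $M\subseteq\{1,\dots,p\}$. Its parameter $\theta$ consists of $\vartheta=(a,b')'$, with $b_j=0$ for $j\notin M$, and in case (N) a variance $\tau^2$. Let $f_\theta(y|x)$ be the corresponding density. Given the current pair $(M,\theta)$, the E-MS moves to a pair $(M_1,\theta_1)$ that minimizes

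$$-2\sum_{i=1}^n\mathrm E_\theta\{\log f_{\theta_1}(Y_i|X_i)\,|\,\mathrm{obs}\}+\lambda_n|M_1|.\tag{1}$$

The expectation is taken under $\theta$, given the observed values, and ignores the MDM. A *fixed point* is a pair that minimizes its own criterion (1). We assume the following.

*A1.* $\mathrm{Var}(X)$ is nonsingular. In case (N), $\mathrm Ee^{c|X|^2}<\infty$ for some $c>0$. In case (C), $X$ is bounded.

*A2.* The function $h$ is measurable with values in $[0,1]$. In case (N), it is not almost everywhere zero. In case (C), it is positive at every possible count.

*A3.* $\lambda_n\to\infty$ and $\lambda_n/n\to0$.

We abbreviate "with probability tending to one" to w.p.$\to1$.

Lemma 1. In the present setting, and in that of Section 5, the following holds w.p.$\to1$. Fixed points exist and, from any starting point, all but finitely many E-MS iterates have the model of a fixed point.

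Accordingly, we call the E-MS *consistent* if, w.p.$\to1$, every fixed point has the model $\{j:\beta_j\ne0\}$. Let $\theta^*$ maximize $L(\theta)=\mathrm E\{D\log f_\theta(Y|X)\}$ under the full model, and put $S^*=\{j:b_j^*\neq0\}$.

Theorem 1. Under *A1–A3*, w.p.$\to1$ every fixed point has the model $S^*$.

## 4 Which mechanisms can be ignored

Call $h$ a *tilt* if, for some constants $\alpha_k$,

$$h(y)=e^{\alpha_0+\alpha_1y-\alpha_2y^2}\ \text{ a.e. in case (N)},\qquad h(y)=e^{\alpha_0+\alpha_1y}\ \text{ in case (C)}.$$

Because $h\le1$, a tilt in case (N) is either constant or a normal curve. Call the design *linear over* $S$ if $\mathrm E(X|X_S)$ is an affine function of $X_S$.

Theorem 2. Assume *A1* and *A2*. Fix $h$, $\sigma$, the design and a nonempty set $S$, and let $\beta_j=0$ for $j\notin S$.

(i) For every $\beta_0$ and almost every $\beta_S$, we have $S^*\supseteq S$.

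(ii) If $h$ is a tilt, then $S^*=\{j:\beta_j\ne0\}$ for all $(\beta_0,\beta_S)$. If the design is linear over $S$, then $S^*\subseteq S$ for all $(\beta_0,\beta_S)$.

(iii) If $h$ is not a tilt and the design is not linear over $S$, then $S^*\supsetneq S$ for every $\beta_0$ outside a discrete set and almost every $\beta_S$.

Thus, under *A3*, the E-MS is consistent for almost all coefficients if either condition in (ii) holds. Otherwise it is inconsistent for almost all coefficients.

We describe the idea behind (iii). Define

$$w(t)=\mathrm E\{h(Y)|T=t\},\qquad m(t)=\mathrm E(Y|T=t,D=1),\qquad \eta=\psi^{-1}\circ m.$$

Let $R$ be the residual of $X_{S^c}$ after linear projection on $(1,X_S)$, and let $\vartheta_S^*$ be the coefficient vector that maximizes $L$ under the model $S$. Up to a positive factor, the score for the omitted variables is

$$\Gamma(\beta_0,\beta)=\mathrm E[R\,w(T)\{m(T)-\psi(\tilde X'\vartheta_S^*)\}].$$

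If the design is not linear over $S$, there is a smallest degree $d\ge2$ at which $R$ fails to be orthogonal to the polynomials in $X_S$. We shall show that, as $\delta\to0$,

$$\Gamma(s,\delta\beta)=\frac{\delta^d}{d!}\,\Psi_d(s)\,\mathrm E\{R(\beta'X)^d\}+O(\delta^{d+1}),\tag{2}$$

where $\Psi_d(s)=\partial_u^dH(0,0)$ and

$$H(u,v)=w(s+u)\big[m(s+u)-\psi\{\eta(s)+\eta'(s)u+v\}\big].$$

In (2), the mechanism and the design enter through separate factors. The difficulty is that $d$ can be arbitrary, so $\Psi_d$ must be controlled for every $d$.

Lemma 2. Under *A2*, if $\Psi_d\equiv0$ for some $d\geq2$, then $h$ is a tilt.

**Note.** The analogue of (iii) is false for general single-index models. Take independent random signs $X_1,X_2,X_3$, let $X_4=X_1X_2X_3$, and let $S=\{1,2,3\}$. This design is not linear over $S$, but under a quadratic link the least squares coefficient of $X_4$ is always zero. Lemma 2 shows that no MDM of our type can imitate such a link.

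Example 2 (Logistic mechanisms). For a binary response, every positive $h$ is a tilt, in agreement with Prentice and Pyke (1979). For all the other families considered here, a nonconstant logistic $h$ is not a tilt, so the design decides.

Independent covariates, as in JNR's analysis of covariance study, are linear over every $S$. The general location model of their Example 3 need not be. Let $X_2$ be binary, and let $X_1$ given $X_2$ be normal with a constant variance and a mean that depends on $X_2$. Then $\mathrm E(X_2|X_1)$ is a logistic curve. With $S=\{1\}$, normal errors and a nonconstant logistic $h$, the E-MS is inconsistent for almost all coefficients.

Example 3 (Backcross experiments). Code the markers as $\pm1$. Chromosomes are independent. On each one, the markers form a Markov chain that starts from a fair sign and changes sign with recombination fractions in $(0,1/2)$.

By the Markov property, $\mathrm E(X_k|X_S)$ depends on at most two flanking members of $S$. By symmetry it is an odd function of them, and an odd function of two signs is linear. This linearity is familiar in QTL mapping (Whittaker, Thompson and Visscher 1996). Hence, with complete markers, the E-MS is consistent for almost all coefficients, whatever $h$ is.

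Crossover interference can destroy this. Take four markers, with $X_1$ a fair sign independent of the variables $\xi_i=X_iX_{i+1}$. Suppose that $\mathrm E(\xi_2|\xi_1=\pm1)=\mu_\pm$ with $0<\mu_+<\mu_-<1$, and that $\xi_3$ is independent of $(\xi_1,\xi_2)$ with mean $\rho\in(0,1)$. By Bayes' formula,

$$\mathrm E(X_3|X_1,X_2,X_4)=X_2\,\frac{\mu_{\xi_1}+\rho X_2X_4}{1+\mu_{\xi_1}\rho X_2X_4}.$$

The coefficient of $X_1X_2X_4$ is half the difference between the values of $\rho(1-\mu^2)/(1-\mu^2\rho^2)$ at $\mu_+$ and $\mu_-$, which is nonzero. So the design is not linear over $S=\{1,2,4\}$, and (2) holds with $d=3$.

**Note.** The word "almost" cannot be removed from (i), even for unlinked markers. Subsection A.4 gives a mechanism that erases a true QTL.

Corollary 1. Let $p\ge2$ and assume *A3*. Let $\mathrm P(D=1|X=x,Y=y)=h(y,x)$ be measurable, with $h(\cdot,x)$ satisfying *A2* for every $x$. The E-MS is consistent for all designs satisfying *A1* and all $(\beta_0,\beta)$ if and only if there are a tilt $h_0$ and a function $g>0$ such that $h(\cdot,x)=g(x)h_0$ for every $x$ (a.e. in $y$, in case (N)).

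## 5 Backcross experiments with missing markers

Consider case (N) with the Markov design of Example 3, and let the recombination fractions be known. The E-step in (1) now also averages over the missing markers, using the Markov chain.

Given $(X,Y)$, all missing data indicators are independent. The response is observed with probability $h(Y)$. Marker $i$ is missing with probability $\varepsilon(1+\omega X_i)$, where $|\omega|<1$ is fixed and $0\le\varepsilon<1/2$. If $\omega=0$, the markers are missing completely at random. JNR's Scenario MB has a logistic $h$, $\varepsilon=0.075$ and $\omega=1/3$.

Theorem 3. Assume *A2* and *A3*, and suppose that $h$ is not a tilt. Let $\beta_j=0$ for $j\notin S$, and suppose that some chromosome carries markers both in $S$ and outside $S$. For every $\beta_0$ outside a discrete set, there is a neighborhood of $0$ in which almost every $\beta_S$ has the following two properties.

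(i) If $\varepsilon=0$, the E-MS is consistent.

(ii) There is an $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, w.p.$\to1$ every fixed point has a model that strictly contains $S$.

The proof identifies the source of the spurious QTL. Write $\kappa_r=(\log w)^{(r)}(\beta_0)$. For a single effect of size $\delta$ and $\omega=0$, the leading score of a neighboring null marker is proportional to

$$\varepsilon\,\delta^3(\kappa_4+3B\kappa_1\kappa_3),$$

where $B>0$ depends only on the map. At $\beta=0$, the quantities $\sigma^2\kappa_1$, $\sigma^6\kappa_3$ and $\sigma^8\kappa_4$ are the mean shift and the third and fourth cumulants that the MDM induces among the respondents. The E-step imputes the missing QTL genotype as though these were zero.

## 6 Discussion

Theorem 2 suggests why the simulations in JNR are favorable. Their studies of non-ignorable missingness use a binary response, independent covariates or a Markov design, each of which is protected when the covariates are complete. Where protection fails, the spurious score in (2) is of at least second order in the effects, so a study of moderate size may not reveal it.

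When neither condition of Theorem 2 is credible, one can eliminate $h$ by conditioning, as in Tang, Little and Raghunathan (2003) or Zhao, Yang and Ning (2018).

Theorem 3 is not a full classification. We have not treated strong effects, large missing rates, or mechanisms that are normal curves. In particular, we do not claim that the numerical values in Scenario MB fall within its range. The E-MS with the adaptive fence also remains to be studied.

## Appendix: Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Lemma 1.* The argument follows Wu (1983). Let $J(M,\theta)$ be $-2$ times the observed-data log-likelihood, with the MDM ignored, plus $\lambda_n|M|$. W.p.$\to1$, $J$ has compact level sets, for the following reasons.

In case (N), once the rows $(1,X_i',Y_i)$ of the complete cases have full column rank,

$$J\ge\Big(\sum_iD_i\Big)\log\tau^2+c(1+|\vartheta|^2)/\tau^2+\text{constant}$$

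for some $c>0$. In case (C), the averaged log-likelihood is concave and converges to $L$. The function $L$ is strictly concave, and it tends to $-\infty$ at infinity because $m$ lies strictly inside the range of $\psi$. The same reasoning shows that (1) attains its minimum.

By the E-M inequality, each step lowers $J$ by at least as much as it lowers (1). Suppose that an accumulation point of the iterates is not a fixed point. Then some competitor lowers its criterion by a positive amount. By continuity, $J$ falls by at least half that amount infinitely often, which is impossible. Finally, every model that is visited infinitely often belongs to an accumulation point. ∎

*Theorem 1.* Put $L_n(\theta)=n^{-1}\sum_iD_i\log f_\theta(Y_i|X_i)$. Under each model $M$, $L$ has a unique stationary point $\theta_M^*$. W.p.$\to1$ so does $L_n$, and its stationary point $\hat\theta_M$ satisfies $\hat\theta_M-\theta^*_M=O_{\rm P}(n^{-1/2})$. This follows from the least squares formulas in case (N), and from standard concave M-estimation in case (C).

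Let $K_n(\theta,\theta_1)$ be $n^{-1}$ times the sum, over nonrespondents, of the Kullback–Leibler divergences $\mathrm{KL}\{f_\theta(\cdot|X_i)\,\|\,f_{\theta_1}(\cdot|X_i)\}$. On a compact parameter set, $K_n\le C|\theta-\theta_1|^2$ w.p.$\to1$. By (1), a fixed point $(M,\theta)$ satisfies

$$L_n(\theta_1)-L_n(\theta)\le K_n(\theta,\theta_1)+\frac{\lambda_n}{2n}(|M_1|-|M|)\tag{3}$$

for all $(M_1,\theta_1)$. Taking $M_1=M$ and $\theta_1\to\theta$ shows that $\theta$ is stationary under $M$. So $\theta=\hat\theta_M$, and there are only finitely many candidates.

If $M\not\supseteq S^*$, the full gradient $\nabla L(\theta_M^*)$ is nonzero. Take $M_1$ to be the full model and $\theta_1=\hat\theta_M+\delta\nabla L(\theta^*_M)$, with $\delta>0$ small and fixed. This violates (3) w.p.$\to1$, because $\lambda_n/n\to0$.

If $M\supsetneq S^*$, take $(M_1,\theta_1)=(S^*,\hat\theta_{S^*})$. Then $\theta_1-\theta=O_{\rm P}(n^{-1/2})$. Since $\theta$ is stationary under $M$, both $L_n(\theta_1)-L_n(\theta)$ and $K_n$ are $O_{\rm P}(n^{-1})$. This violates (3) w.p.$\to1$, because $\lambda_n\to\infty$. ∎

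This proof also applies to the mechanisms $h(y,x)$ of Corollary 1.

### A.2 Proof of Lemma 2

Differentiation under the integral or sum gives, in both cases,

$$m=\psi+\sigma^2(\log w)',\qquad m'(t)=\mathrm{Var}(Y|T=t,D=1)/\sigma^2>0.\tag{4}$$

*Case (N).* Here $w$ is the convolution of $h$ with the $N(0,\sigma^2)$ density. It is entire, and

$$|w(z)|\le\exp\{(\mathrm{Im}\,z)^2/2\sigma^2\}.\tag{5}$$

Write $\kappa_r=(\log w)^{(r)}$. By (4),

$$H(u,0)=\sigma^2[w'(s+u)-w(s+u)\{\kappa_1(s)+\kappa_2(s)u\}].$$

With $f=w^{(d-1)}$, the hypothesis $\Psi_d\equiv0$ therefore reads

$$f''-\kappa_1f'-d\kappa_2f=0.\tag{6}$$

This identity between meromorphic functions extends to the complex plane.

We claim that $w$ has no zeros. If $f\equiv0$, then $w$ is a bounded polynomial on $\mathbb R$, hence a positive constant. Otherwise, suppose that $w$ has a zero of order $r\ge1$ at $z_0$, and let $\nu\ge0$ be the order of $f$ there. Near $z_0$,

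$$\kappa_1\sim r/(z-z_0),\qquad \kappa_2\sim-r/(z-z_0)^2.$$

The coefficient of $(z-z_0)^{\nu-2}$ in (6) is thus a nonzero multiple of

$$dr-\nu(r+1-\nu).$$

If $r\ge d-1$, then $\nu=r-d+1$, and this number equals $d(d-1)>0$. If $r\le d-2$, then $\nu(r+1-\nu)\le(r+1)^2/4\le r^2<dr$, so it is again positive. Both cases contradict (6), which proves the claim.

By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. By (5), this applies to $w$. Since $0<w\le1$ on $\mathbb R$, $w$ is either constant or a multiple of a normal density, with variance $v$, say.

If $w$ is constant, so is $h$, by completeness of the normal location family. Otherwise $\int h=\int w<\infty$. The Fourier transform of $h$ is then a multiple of $\exp\{ic\xi-(v-\sigma^2)\xi^2/2\}$ for some real $c$. The Riemann–Lebesgue lemma forces $v>\sigma^2$, so $h$ is a normal curve.

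*Case (C).* Put $z=e^t$ and $F_h(z)=\sum_yh(y)q_yz^y$. Then $w=F_h/F$, $\psi=zF'/F$ and $m=zF_h'/F_h$. These are analytic in $z$ near $0$, with

$$\psi=q_1z+O(z^2),\qquad m=cq_1z+O(z^2),\qquad c=h(1)/h(0)>0.$$

Inverting the series for $\psi$ gives, for small $z$,

$$\eta(t)=t+\log c+\sum_{k\ge1}a_kz^k.$$

If every $a_k$ is zero, then $m(t)=\psi(t+\log c)$. Integration gives $F_h(z)=h(0)F(cz)$, so $h(y)=h(0)c^y$ is a tilt.

Otherwise, let $a_k$ be the first nonzero coefficient, and now put $z=e^s$. Then

$$\eta(s+u)-\eta(s)-\eta'(s)u=a_kz^k(e^{ku}-1-ku)+O(z^{k+1}).$$

We also have $w(s+u)=h(0)+O(z)$. Between $\eta(s+u)$ and $\eta(s)+\eta'(s)u$, the derivative $\psi'$ equals $cq_1ze^u+O(z^2)$. Hence

$$H(u,0)=h(1)q_1a_kz^{k+1}e^u(e^{ku}-1-ku)+O(z^{k+2}).$$

Since $H(u,0)$ is jointly analytic in $(z,u)$ near $(0,0)$, we may differentiate:

$$\Psi_d(s)=h(1)q_1a_k\{(k+1)^d-1-kd\}z^{k+1}+O(z^{k+2}).$$

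For $d\ge2$ the factor in braces is positive, so $\Psi_d\not\equiv0$. ∎

### A.3 Proof of Theorem 2

The vector $\vartheta^*$ is the unique root of

$$U(\vartheta)=\mathrm E[w(T)\{m(T)-\psi(\tilde X'\vartheta)\}\tilde X].$$

The vector $\vartheta^*_S$ is the unique root, under the model $S$, of the components of $U$ that belong to $(1,X_S)$. The variables $(1,X_S,R)$ span the same space as $\tilde X$. Therefore

$$S^*\subseteq S\iff\Gamma=0.\tag{7}$$

*Part (ii).* If the design is linear over $S$, then $\mathrm E(R|X_S)=0$. The other factors in $\Gamma$ are functions of $X_S$, so $\Gamma=0$.

If $h$ is a tilt, then $\eta(t)=(t+\alpha_1\sigma^2)/(1+2\alpha_2\sigma^2)$ in case (N), and $\eta(t)=t+\alpha_1$ in case (C). Thus $U$ has a root whose slope vector is a positive multiple of $\beta$.

*Analyticity.* The function $U$ is real analytic in $(\beta_0,\beta,\vartheta)$. In case (C), this holds because $X$ is bounded. In case (N), $|w(z)m(z)|$ is at most $|z|+\sigma$ times the bound in (5). So *A1* provides an integrable majorant when the parameters have small imaginary parts.

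The Jacobian of $U$ in $\vartheta$ is negative definite. By the implicit function theorem, $\vartheta^*$, $\vartheta_S^*$ and $\Gamma$ are real analytic in $(\beta_0,\beta_S)$. We use repeatedly that a real analytic function on Euclidean space either vanishes identically or has a null zero set.

*Part (i).* Take the coefficients to be $(s,\delta\beta)$, and let $\vartheta_\delta=(\eta(s),\delta\eta'(s)\beta')'$. Since $H(0,0)=\partial_uH(0,0)=0$,

$$U(\vartheta_\delta)=\mathrm E\{H(\delta\beta'X,0)\tilde X\}=O(\delta^2).$$

Consequently,

$$\vartheta^*=\vartheta_\delta+O(\delta^2),\qquad\vartheta^*_S=\vartheta_\delta+O(\delta^2).\tag{8}$$

By (4), $\eta'(s)>0$. So, for each $s$ and each $j\in S$, $b_j^*$ is not identically zero as a function of $\beta_S$. This proves (i).

*Part (iii).* By *A1*, $\mathrm E(Re^{i\xi'X_S})$ is entire in $\xi$. If $R$ were orthogonal to every polynomial in $X_S$, this function would vanish identically. Then $\mathrm E(R|X_S)=0$, and the design would be linear over $S$. Hence $d$ is finite, and $d\geq2$ by the definition of $R$. The $d$th powers of linear forms span the homogeneous polynomials of degree $d$, so $\mathrm E\{R(\beta'X)^d\}\ne0$ for some $\beta$ supported on $S$.

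By (8), $\tilde X'\vartheta_S^*=\tilde X'\vartheta_\delta+\delta^2\ell_\delta$, where $\ell_\delta$ is an affine function of $X_S$ whose coefficients stay bounded. Thus

$$\Gamma(s,\delta\beta)=\mathrm E\{R\,H(\delta\beta'X,\delta^2\ell_\delta)\}.$$

Expand $H$ at $(0,0)$ to total degree $d$. The monomial $u^iv^j$ yields a polynomial in $X_S$ of degree at most $i+j$, multiplied by $\delta^{i+2j}$.

- The terms with $i+j<d$ are orthogonal to $R$.
- The terms with $i+j=d$ and $j\ge1$ contribute $O(\delta^{d+1})$.
- The remainder contributes $O(\delta^{d+1})$. In case (C), $X$ is bounded. In case (N), all derivatives of $w$ are bounded on $\mathbb R$, so those of $H$ grow at most linearly.

Only the term $u^d$ is left, which proves (2).

The function $\Psi_d$ is real analytic and, by Lemma 2, not identically zero. Its zeros form a discrete set. For $s$ outside that set, (2) shows that $\Gamma(s,\cdot)\not\equiv0$, so $\Gamma(s,\beta)\ne0$ for almost every $\beta_S$. Together with (7) and (i), this proves (iii). ∎

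### A.4 Proof of Corollary 1, and an erased QTL

If $h=gh_0$, the factor $g$ changes the respondents' design but not their conditional distribution of $Y$. For a tilt $h_0$, the vector $b^*$ is then a positive multiple of $\beta$, as in Theorem 2(ii).

Conversely, assume consistency, and let $w(s,x)$ and $m(s,x)$ be the functions $w$ and $m$ for the mechanism $h(\cdot,x)$. Any two distinct points $x,\bar x$ belong to a set of $p+1$ affinely independent points. Take the uniform design on that set, with $\beta_0=s$ and $\beta=0$.

The full model is saturated, so $S^*=\emptyset$ forces $m(s,x)=m(s,\bar x)$ for every $s$. By (4), $w(\cdot,x)$ and $w(\cdot,\bar x)$ are proportional. By completeness of the response family, so are $h(\cdot,x)$ and $h(\cdot,\bar x)$. Hence $h=gh_0$ with $h_0=h(\cdot,0)$.

Now take the design of Example 1, extended by independent signs if $p>2$. After reweighting by $g$, it is still not linear over $\{1\}$. The respondents have the same distribution as under the reweighted design and the mechanism $h_0$. By Theorem 2(iii), $h_0$ must be a tilt. ∎

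To erase a QTL, take case (N) with $X$ uniform on $\{0,1\}^3$, $\beta_0=0$ and $\beta=(1,2,4)'$. Let $h=1$ on $[-10,-10+\sigma^3]$, let $h=e^{-50/\sigma^2}$ on $[y,y+\sigma^3]$ for $y=2,4,7$, and let $h=0$ elsewhere.

As $\sigma\to0$, the respondents' distribution of $(X,Y)$ tends to the uniform distribution on the four points $(000,-10)$, $(010,2)$, $(001,4)$ and $(111,7)$. The plane through these points has $b_1=-9$. So $b_1^*<0$ for some small $\sigma$, which we now fix. Along the ray $\delta\beta$, (8) gives $b_1^*>0$ for small $\delta>0$. Therefore $b^*_1=0$ at some $\delta\in(0,1)$, although all three effects are positive.

### A.5 Proof of Theorem 3

Part (i) follows from Theorems 1 and 2 and Example 3. For (ii), we may assume that $S^*=S$, where $S^*$ and $\theta^*$ still refer to complete markers. Constants $C$ do not depend on $n$ or $\varepsilon$.

*Step 1: All fixed points are near $\theta^*$.* Let $(M,\theta)$ be a fixed point, and put $e=Y-\tilde X'\vartheta$. Under $\theta$, the residual of a nonrespondent is $N(0,\tau^2)$ and independent of the markers. Hence

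$$\bar U\equiv\frac1n\sum_i\mathrm E_\theta(e_i\tilde X_i|\mathrm{obs})=\frac1n\sum_iD_i\mathrm E_\theta(e_i\tilde X_i|\mathrm{obs}),$$

and minimizing (1) over the variance gives

$$\tau^2=\frac{\sum_iD_i\mathrm E_\theta(e_i^2|\mathrm{obs})}{\sum_iD_i}.\tag{9}$$

Compare the fixed point with the full model at $\vartheta+\bar U/(p+1)$, keeping $\tau^2$. Since $|\tilde X|^2=p+1$, the first term of (1) falls by at least $n|\bar U|^2/\{(p+1)\tau^2\}$. Therefore

$$|\bar U|^2\le p(p+1)\tau^2\lambda_n/n.\tag{10}$$

The following bounds hold w.p.$\to1$, simultaneously for all fixed points. By (9), $\tau\le C(1+|\vartheta|)$. The sum of $1+Y_i^2$ over subjects with a missing marker is at most $Cn\varepsilon$. Thus $\bar U$ differs by at most $C\varepsilon(1+|\vartheta|)$ from

$$\frac1n\sum_iD_ie_i\tilde X_i=V_n(\hat\vartheta-\vartheta).$$

Here $V_n=n^{-1}\sum_iD_i\tilde X_i\tilde X_i'$ has a positive definite limit, and $\hat\vartheta$ is the respondents' least squares estimate with complete markers, which converges to $\vartheta^*$.

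With (10), this gives $|\vartheta-\vartheta^*|\le C\varepsilon(1+|\vartheta|)$. For small $\varepsilon$, it follows that $|\vartheta-\vartheta^*|\le C\varepsilon$. The same comparison in (9) then gives

$$|\theta-\theta^*|\le C\varepsilon.\tag{11}$$

In particular, $M\supseteq S$ when $\varepsilon$ is small.

*Step 2: A necessary condition for $M=S$.* Choose adjacent markers $j\in S$ and $k\notin S$. From now on, let $R$ be the scalar $X_k-\mathrm E(X_k|X_S)$. By Example 3, $R=W-cX_j$, where $W$ is a linear form in the other markers $X_{-j}$ and

$$c=\rho_1(1-\rho_2^2)/(1-\rho_1^2\rho_2^2)>0.$$

Here $\rho_1$ is the correlation of $X_k$ with $X_j$. The number $\rho_2$ is its correlation with the nearest member of $S$ on the other side, and is zero if there is none.

Since $R$ is linear in $X$, (10) shows that $n^{-1}\sum_iD_i\mathrm E_\theta(R_ie_i|\mathrm{obs})\to0$ in probability, uniformly over fixed points. By the uniform law of large numbers on the compact set (11), this average equals $\mathrm E\{D\,\mathrm E_\theta(Re|\mathrm{obs})\}+o_{\rm P}(1)$.

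For $\theta$ in the model $S$, we have $\mathrm E\{h(Y)Re\}=0$, because $\mathrm E(R|X_S,Y)=0$. Subtract this zero term and sort by missing pattern. The complete pattern contributes nothing, and two or more markers are missing with probability $O(\varepsilon^2)$. With (11), we obtain $\mathrm E\{D\,\mathrm E_\theta(Re|\mathrm{obs})\}=\varepsilon G+O(\varepsilon^2)$, where

$$G=\sum_{i=1}^p\mathrm E\big[h(Y)(1+\omega X_i)\{\mathrm E_{\theta^*}(Re|X_{-i},Y)-Re\}\big]\tag{12}$$

and $e$ is evaluated at $\theta^*$. If $G\ne0$, then for small $\varepsilon$ w.p.$\to1$ no fixed point has the model $S$. It remains to show that $G\neq0$.

*Step 3: Reduction to a single effect.* Fix $\beta_0=s$, and write $G=G_0+\omega G_1$ as a function of $\beta_S$. Both terms are infinitely differentiable. Indeed, $\theta^*$ is analytic, and the parameter derivatives of the conditional expectations in (12) grow at most polynomially in $Y$.

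The substitution $X\to-X$ preserves the design and changes the signs of $\beta$, $b^*$ and $R$. So $G_0$ is odd and $G_1$ is even. We show below that, when $\beta_j=\delta$ and all other slopes are zero,

$$G_0=\Lambda(s)\delta^3+O(\delta^4),\tag{13}$$

where $\Lambda$ has a discrete zero set.

If $\Lambda(s)\ne0$, then $\partial^3G/\partial\beta_j^3\ne0$ at the origin, and hence on a box around it. By Rolle's theorem, $G$ has at most three zeros on each segment of the box parallel to the $\beta_j$ axis. By Fubini's theorem, $G\ne0$ almost everywhere in the box.

*Step 4: Proof of (13).* By Theorem 2(ii), only the $j$th slope of $\theta^*$ can now be nonzero. Write $(a,b,\tau^2)$ for the intercept, this slope and the variance in $\theta^*$.

For $i\ne j$, we have $\mathrm E_{\theta^*}(Re|X_{-i},Y)=e\,\mathrm E(R|X_{-i})$. Since $\mathrm E(R|X_j)=0$, these terms contribute nothing to $G_0$. For the term $i=j$, put

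$$Z=Y-a,\quad\gamma=b/\tau^2,\quad\zeta=\mathrm E(X_j|X_{-j}),\quad t_0=\tanh\{\delta(Y-s)/\sigma^2\},\quad t_1=\tanh(\gamma Z).$$

Note that $|\zeta|$ is bounded away from one. The true conditional mean of $X_j$ given $(X_{-j},Y)$ is $(\zeta+t_0)/(1+\zeta t_0)$. Under $\theta^*$, $t_1$ replaces $t_0$. Also,

$$Re=WZ+cb-X_j(bW+cZ).$$

Hence

$$G_0=\mathrm E\left[h(Y)\frac{(bW+cZ)(1-\zeta^2)(t_0-t_1)}{(1+\zeta t_0)(1+\zeta t_1)}\right].$$

The density of $(X_{-j},Y)$ with respect to the product of its marginals is $1+\zeta t_0$. Let $\mathrm E^\circ$ denote expectation when $Y$ has the respondents' distribution and is independent of $X$. Averaging over the symmetry $(\zeta,W)\to(-\zeta,-W)$ gives

$$\frac{G_0}{\mathrm P(D=1)}=\mathrm E^\circ\left[(1-\zeta^2)(t_0-t_1)\frac{cZ-b\zeta Wt_1}{1-\zeta^2t_1^2}\right].\tag{14}$$

At $\delta=0$, the respondents' cumulant generating function is

$$u\mapsto su+\sigma^2u^2/2+\log\{w(s+\sigma^2u)/w(s)\}.$$

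Their mean is therefore $s+\sigma^2\kappa_1$, their variance is $\sigma^2m'(s)$, and their third and fourth cumulants are $\sigma^6\kappa_3$ and $\sigma^8\kappa_4$. With (8), we obtain $\gamma=\delta/\sigma^2+O(\delta^2)$ and

$$t_1=\delta Z/\sigma^2+O(\delta^2),\qquad t_0-t_1=\delta\kappa_1+O(\delta^2).$$

The remainders are bounded by $\delta^2$ times a polynomial in $|Y|$. Since $\mathrm E^\circ Z=O(\delta)$ and $b=O(\delta)$, it follows that

$$\mathrm E^\circ\{(t_0-t_1)t_1^2Z\}=\delta^3\sigma^2\kappa_1\kappa_3+O(\delta^4),\qquad b\,\mathrm E^\circ\{(t_0-t_1)t_1\}=O(\delta^4).\tag{15}$$

The normal equations for $\theta^*$ give $\mathrm E^\circ(Zt_0)=b$ and $\mathrm E^\circ Z^2=\tau^2+b^2$. Expanding the hyperbolic tangent and using $b=\gamma\tau^2$, we get

$$\mathrm E^\circ(Zt_1)=b+\gamma^3(\tau^4-\mathrm E^\circ Z^4/3)+O(\delta^5).$$

Therefore

$$\mathrm E^\circ\{(t_0-t_1)Z\}=\delta^3\sigma^2\kappa_4/3+O(\delta^4).\tag{16}$$

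The fraction in (14) equals $cZ+c\zeta^2t_1^2Z-b\zeta Wt_1+O(\delta^4)$, again with a polynomial bound on the remainder. Substituting (15) and (16) yields (13), with

$$\Lambda=\frac{c\sigma^2}{3}\,\mathrm E(1-\zeta^2)\,w\,(\kappa_4+3B\kappa_1\kappa_3),\qquad B=\frac{\mathrm E\{\zeta^2(1-\zeta^2)\}}{\mathrm E(1-\zeta^2)}>0.$$

*Step 5: $\Lambda$ is not identically zero.* We have

$$\kappa_4+3B\kappa_1\kappa_3=w^{-3B}(w^{3B}\kappa_3)'.$$

If this vanishes identically, then $(\log w)'''=Kw^{-3B}$ for a constant $K$. Suppose that $K\ne0$. Since $w\le1$, the third derivative of $\log w$ then has a fixed sign and absolute value at least $|K|$. So $\log w$ tends to $+\infty$ in one direction, which contradicts $w\le1$.

Thus $K=0$ and $\log w$ is a polynomial of degree at most two. As in Subsection A.2, $h$ is then a tilt, contrary to assumption. Hence $\Lambda$ is a nonzero analytic function, and its zeros are discrete. ∎
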